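# On the Largest Loadability Gain from One Battery-Controlled Line in Lossless Power Transmission Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negative imaginary (NI) feedback through batteries has been proposed as a way to get more out of an existing transmission grid by converting its lines one by one. We determine how large the benefit can be in the lossless swing model, with constant voltage magnitudes and constant injections scaled by a common load factor. On a grid with $N$ buses, no storage policy that uses bounded energy and restores the nominal frequency can serve more than $1/\sin(\pi/N)$ times the largest load that is stable without storage. For every $N\ge7$, we construct planar grids, with widely different line capacities, in which converting a single line multiplies that load by at least $1/\sin(\pi/(N-4))$, up to an arbitrarily small error. The largest possible gain is therefore $N/\pi+O(1)$. The new operating points are locally exponentially stable, draw no battery power in steady state, and can be reached from no load using the same line. The gain remains unbounded when all lines are identical.

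## 1. Introduction

Connecting new generation to a power grid is often limited by the transmission network. Chen et al. (2024) suggest that batteries under NI feedback can take the place of some new lines. They put batteries at the two ends of a line, make that line behave as a linear NI controller, and prove local output consensus for the resulting network. Their result concerns a given operating point. It leaves open how much additional load such a conversion can serve.

A battery cannot deliver power forever, so under constant injections it cannot create a new solution of the power-flow equations. It can, however, stabilize an unstable one. It is known that these equations can be solvable without having a stable solution; see Arapostathis et al. (1981) and the computations of Mehta et al. (2015). We are not aware of an earlier result showing that the corresponding ratio of loads is unbounded, or determining its growth.

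Earlier estimates of the value of storage address other situations. Chen et al. (2023) use NI control to run one machine against an infinite bus near the capacity of its line. Elliott et al. (2020) simulate an increase of an intertie limit from 5.3 GW to 6.1 GW. Zhang et al. (2024) show in the linear flow model that storage reduces the required line capacity from the peak flow to the mean flow, which gives no gain for constant injections. Without storage, cut conditions are necessary for synchronization (Ainsworth and Grijalva, 2013). The sufficient conditions of Dörfler et al. (2013), Jafarpour and Bullo (2019), Bačić et al. (2026) and Chertkov (2026) concern states with all line angles below $\pi/2$. They cannot exclude stable states with larger angles, and a lower bound on the gain must exclude these too.

We work in the lossless, constant-voltage model of Chen et al. (2024) and make three contributions:

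1. No bounded-energy storage policy that restores the frequency gains more than a factor $1/\sin(\pi/c)$, where $c\le N$ is the length of the longest cycle.
2. With freely chosen line capacities and a large enough controller gain, one converted line approaches the factor $1/\sin(\pi/(N-4))$. This is within $4/\pi$ of the bound for $N$ buses. The uncontrolled grid has no stable state of any kind at the higher loads.
3. At a single high load, a gain of $N/\pi-O(1)$ is possible with every unconverted line angle below $\pi/2$, for $N\ge14$ and $N\equiv2\pmod4$. An unbounded gain is possible with identical lines.

Section 2 defines loadability and proves the upper bound. Section 3 gives the construction and the main theorem. Section 4 treats the two restricted classes of grids.

## 2. An Initial Upper Bound

### 2.1 Definitions of Loadability

**Network Model.** A *grid* is a connected simple graph with $N$ buses, together with line capacities $a_l>0$ and an injection pattern $p\ne0$ satisfying $\mathbf 1^\top p=0$. Let $q_l$ be the column of the incidence matrix for line $l$, and let $\psi_l=q_l^\top\delta$ be its angle.

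**Assumption 1.** Lines are lossless, voltage magnitudes are constant, and the injections are $\lambda p$ for a *load* $\lambda\ge0$. No thermal limits or battery power limits are imposed.

The swing equations are

$$M\ddot\delta+D\dot\delta=\lambda p+P^{ST}-F(\delta),\qquad F(\delta)=\sum_l a_l\sin\psi_l\;q_l. \tag{1}$$

Here $M$ and $D$ are positive diagonal matrices, and $P^{ST}$ is the battery power. An *operating point* at load $\lambda$ is a solution of $F(\delta)=\lambda p$. The Jacobian of $F$ is

$$H=\sum_l a_l\cos\psi_l\;q_lq_l^\top .$$

We write $H[y]=y^\top Hy$, and call $H$ *positive* if it is positive definite on $\mathbf 1^\perp$. Stability is always local and modulo a common rotation of the angles.

If $H\not\succeq0$, then $z^2M+zD+H$ is singular for some $z>0$. The operating point is then unstable without batteries.

**Converted Lines.** To *convert* line $k$ at a reference state $\overline\delta$, put $\widetilde\psi_k=\psi_k-\overline\psi_k$ and apply

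$$\tau\dot x=-x+K_1\widetilde\psi_k,\qquad 
P^{ST}=\big(s+x-K_2\widetilde\psi_k+a_k(\sin\psi_k-\sin\overline\psi_k)\big)\,q_k, \tag{2}$$

where $\tau>0$ and $K_2>K_1>0$. For $s=0$ this is the controller of Chen et al. (2024). A bias $s\ne0$ will be used only temporarily, to move between operating points. Set $K=K_2-K_1$ and

$$H_K=H+(K-a_k\cos\overline\psi_k)\,q_kq_k^\top ,$$

evaluated at $\overline\delta$.

**Lemma 1.** *(i) If $F(\overline\delta)=\lambda p+sq_k$ and $H_K$ is positive, then $(\delta,\dot\delta,x)=(\overline\delta,0,0)$ is exponentially stable for (1)–(2). An operating point with $H$ positive is exponentially stable without batteries.*

*(ii) Suppose that, on a compact set of reference states, $H[y]>0$ for all nonconstant $y$ with $q_k^\top y=0$. Then there is $K^*$ such that $H_K$ is positive on that set for all $K\ge K^*$.*

*Proof.* (i) Let $y$ be the angle deviation in the linearized system. The quadratic part of the Lyapunov function of Chen et al. (2024) is

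$$W=\tfrac12\dot y^\top M\dot y+\tfrac12H_K[y]+\frac{(x-K_1q_k^\top y)^2}{2K_1}.$$

It satisfies $\dot W=-\dot y^\top D\dot y-\tau\dot x^2/K_1$. If $\dot W\equiv0$, then $x=K_1q_k^\top y$ and $H_Ky=0$, so $y$ is a constant vector. By LaSalle's principle, the linearization is Hurwitz modulo rotation. Without batteries, omit the last term of $W$ and use $H$.

(ii) Otherwise there are reference states, gains $K\to\infty$ and unit vectors $y\perp\mathbf 1$ with $H_K[y]\le0$. A limit point has $q_k^\top y=0$ and $H[y]\le0$, a contradiction. ∎

**Definition 1.** For a given grid:

- $\Lambda_0$ is the supremum of the loads that have an operating point with $H\succeq0$.
- $\Lambda_1$ is the supremum of those $\lambda^*$ for which one line, converted with fixed $\tau,K_1,K_2$ and $s=0$, gives an exponentially stable operating point at every load in $[0,\lambda^*]$.
- $\Lambda_{ST}$ is the supremum of the loads for which (1) has a solution with $\dot\delta(t)\to0$ and $\int_0^tP^{ST}$ bounded, for some battery input acting at any buses.

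Thus $\Lambda_0$ counts every stable state of the uncontrolled grid, whatever its line angles or winding numbers. Clearly $\Lambda_1\le\Lambda_{ST}$.

### 2.2 A Limit on the Gain from Storage

For a set $S$ of buses, let $p(S)$ be its total injection and $a(\partial S)$ the total capacity of the lines leaving it. Define

$$\Lambda_{\rm cut}=\min_{S:\,p(S)\ne0}\frac{a(\partial S)}{|p(S)|}.$$

Let $c$ be the length of the longest cycle, with $c=2$ for a tree.

**Theorem 1.** *Under Assumption 1, $\Lambda_{ST}\le\Lambda_{\rm cut}$, and every load $0\le\lambda<\Lambda_{\rm cut}\sin(\pi/c)$ has an operating point with $H$ positive. Consequently,*

$$\frac{\Lambda_{ST}}{\Lambda_0}\le\frac1{\sin(\pi/c)}\le\frac1{\sin(\pi/N)}.$$

*Proof.* Sum (1) over $S$, integrate over $[0,T]$ and divide by $T$. The left side and the battery term tend to zero, while $|\sum_{i\in S}F_i|\le a(\partial S)$. Hence $\Lambda_{ST}\le\Lambda_{\rm cut}$.

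Now fix $0<\gamma<\pi/c$, and let $0\le\lambda\le\Lambda_{\rm cut}\sin\gamma$. A balanced injection can be routed within given capacities if and only if it exceeds the capacity of no cut (Gale, 1957). So there are $\phi_l\in[-\gamma,\gamma]$ with $\sum_la_l\sin\phi_l\,q_l=\lambda p$.

We claim that any operating point $\delta\in\mathbb R^N$ with all $|\psi_l|\le\pi-\pi/c$ has all $|\psi_l|\le(c-1)\gamma$, and has $H$ positive.

First, we reduce the claim to cycles. Put $\sigma_l=\sin\psi_l-\sin\phi_l$. Since $|\psi_l|+|\phi_l|<\pi$, the number $\sigma_l$ has the sign of $\psi_l-\phi_l$. Orient the lines so that $\sigma_l\ge0$. If $\sigma_l=0$, then $|\psi_l|\le\gamma$ and $\cos\psi_l>0$.

The vector $(a_l\sigma_l)$ is a nonnegative circulation. Therefore $a_l\sigma_l=\sum_{C\ni l}\mu_C$ for some directed simple cycles $C$ and weights $\mu_C>0$. On each such cycle, $\psi_l>-\gamma$ and $\sum_{l\in C}\psi_l=0$. This gives $|\psi_l|\le(c-1)\gamma$. With $d_l=q_l^\top y$, we also have

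$$H[y]=\sum_{l:\,\sigma_l=0}a_l\cos\psi_l\,d_l^2+\sum_C\mu_C\sum_{l\in C}\frac{\cos\psi_l}{\sigma_l}\,d_l^2 . \tag{3}$$

Second, we show that each inner sum is positive definite on $\sum_{l\in C}d_l=0$. This is clear if all angles on $C$ are below $\pi/2$. Otherwise let line $0$ of $C$ have $\psi_0\ge\pi/2$. Put $\nu=\pi-\psi_0-\gamma$, and put $\nu_l=\psi_l+\gamma>0$ for the other lines of $C$. Then

$$\sum_{l\ne0}\nu_l=(|C|-1)\gamma-\psi_0<\nu<\pi/2 .$$

In particular $\cos\psi_l>0$ for $l\neq0$, which settles the case $\psi_0=\pi/2$.

For $\psi_0>\pi/2$, we use the identity

$$\frac{\sin b-\sin(b-t)}{\cos b}=\sin t+(1-\cos t)\tan b,\qquad |b|<\tfrac\pi2,\quad 0<t<\tfrac\pi2.$$

Its right side is at most $\tan t$ when $b\le t$, and at least $\tan t$ when $b\ge t$. Apply it with $(b,t)=(\psi_l,\nu_l)$ and with $(b,t)=(\pi-\psi_0,\nu)$. Since the tangent is superadditive on $[0,\pi/2)$,

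$$R:=\sum_{l\ne0}\frac{\sigma_l}{\cos\psi_l}\le\sum_{l\ne0}\tan\nu_l<\tan\nu\le\frac{\sigma_0}{|\cos\psi_0|}.$$

By Cauchy–Schwarz, $d_0^2\le R\sum_{l\ne0}(\cos\psi_l/\sigma_l)\,d_l^2$. The negative term of the inner sum is thus strictly dominated by the other terms. Hence (3) vanishes only when all $d_l=0$, and the claim follows.

Third, consider the loads in $[0,\Lambda_{\rm cut}\sin\gamma]$ that have an operating point in the compact set $\{\delta\perp\mathbf 1:|\psi_l|\le\pi-\pi/c\text{ for all }l\}$. They form a closed set containing $0$. By the claim, each such point is interior and has $H$ invertible on $\mathbf 1^\perp$. The implicit function theorem shows that the set of loads is relatively open, so it is the whole interval. Let $\gamma\uparrow\pi/c$. ∎

## 3. Networks That Nearly Attain the Bound

### 3.1 Settings for the Construction

A long path of strong lines will carry the main transfer, with a common angle $\theta$ on each line. Two buses $v,w$ are weakly attached to the path, and a generator $u$ is attached even more weakly to $v$ and $w$. We choose the weights so that $v$ and $w$ settle in opposite phases as soon as $\theta$ exceeds a threshold $\theta_0$. The two flows out of $u$ then cancel, whatever its own angle.

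**Weights.** The weights below come from the sine window, which underlies the extremal function in Logan's (1983) problem on eventually negative positive-definite functions. We add a geometric factor to remove its real zeros.

**Lemma 2.** *Let $n\ge2$ and $\pi/n<\theta_0<\pi$, and put $\kappa(\theta)=2(\cos\theta-\cos\theta_0)$. There are positive numbers $g_1,\dots,g_{n-1}$ and $h_0,\dots,h_n$ such that, for all real $\theta$,*

$$G(\theta):=\sum_jg_je^{\mathrm ij\theta}\ne0,\qquad\sum_jh_je^{\mathrm ij\theta}=\kappa(\theta)G(\theta). \tag{4}$$

*Proof.* Let $g_j=r^j\sin(j\pi/n)$ for $0\le j\le n$, and $g_j=0$ otherwise. Put $h_j=g_{j-1}+g_{j+1}-2g_j\cos\theta_0$. This gives the second part of (4), with $h_0=g_1$ and $h_n=g_{n-1}$.

At $r=1$ and for $0<j<n$, we have $h_j=2(\cos(\pi/n)-\cos\theta_0)\sin(j\pi/n)>0$. Fix $r<1$ close enough to $1$ that all $h_j$ remain positive. The identity

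$$\big(z+z^{-1}-2\cos\tfrac\pi n\big)\sum_{j=0}^n\sin\tfrac{j\pi}n\,z^j=\sin\tfrac\pi n\,(1+z^n),$$

evaluated at $z=re^{\mathrm i\theta}$, shows that $G(\theta)\ne0$. ∎

Write $G=\rho e^{\mathrm i\Phi}$ with $\Phi$ continuous and $\Phi(0)=0$. The modulus $\rho$ has a positive minimum.

**Network Setting.** For small $\varepsilon>0$, the grid $\mathcal G_\varepsilon$ has buses $0,1,\dots,n,u,v,w$ and the following lines.

| Line | Capacity | Range |
|---|---|---|
| $(j-1,j)$ | $1$ | $1\le j\le n$ |
| $(v,j)$ | $\varepsilon^2g_j$ | $1\le j\le n-1$ |
| $(w,j)$ | $\varepsilon^2h_j$ | $0\le j\le n$ |
| $(u,v)$ and $(u,w)$ | $\varepsilon^3$ | |

The nonzero injections are $p_n=1$, $p_u=\varepsilon^3/4$ and $p_0=-1-\varepsilon^3/4$. The graph is planar: draw $v$ above the path, $w$ below it, and $u$ beyond bus $n$. The line to be converted is $k=(v,1)$.

We normalize $\delta_0=0$ and write $\psi_j=\delta_j-\delta_{j-1}$. Let $S_1=\{1,\dots,n,v\}$, and let $S_j=\{j,\dots,n\}$ for $j\ge2$. The total of $F-\lambda p$ over $S_j$ has the form

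$$\sin\psi_j-\lambda+\varepsilon^2R_j(\delta),\qquad |R_j|\le\Gamma:=1+\sum g_j+\sum h_j . \tag{5}$$

### 3.2 Main Results

**Theorem 2.** *Let $n\ge3$ and $0<\eta<1$. Under Assumption 1, there are a planar grid with $n+4$ buses, a line $k$ and a number $K^*$ with the following properties.*

*(a) At every load $\lambda\ge\sin(\pi/n)+\eta$, every operating point has $H\not\succeq0$.*

*(b) Convert line $k$ with any $\tau>0$, $K_1>0$ and $K_2-K_1\ge K^*$. Then every load in $[0,1-\eta]$ has an exponentially stable operating point with $s=0$.*

*(c) The point in (b) can be reached asymptotically from rest at $\delta=0$, $\lambda=0$. This takes finitely many changes of $(\lambda,\overline\psi_k,s)$, during which $\lambda$ never decreases, and $\int_0^\infty\|P^{ST}\|\,dt<\infty$.*

*Proof.* It suffices to treat small $\eta$. Choose $\pi/n<\theta_0<\theta_1<\pi/2$ with $\sin\theta_0<\sin(\pi/n)+\eta$ and $\sin\theta_1=1-\eta$. We use $\mathcal G_\varepsilon$ with $\varepsilon$ small. All implied constants depend only on $n,\theta_0,\theta_1$ and the weights.

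(a) Suppose that, along a sequence $\varepsilon\to0$, there are operating points with $H\succeq0$ at loads $\lambda\ge\sin(\pi/n)+\eta$. By (5) the loads are bounded. Pass to a subsequence along which the loads converge, and the angles converge modulo $2\pi$.

In the limit, (5) gives $\sin\psi_j=\lambda$. Since $H[\mathbf 1_{S_j}]=\cos\psi_j+O(\varepsilon^2)$, we also get $\cos\psi_j\ge0$. Hence $\delta_j=j\theta$ with $\theta=\arcsin\lambda\in(\theta_0,\pi/2]$.

Divide the power balance at $v$ and the inequality $H_{vv}\ge0$ by $\varepsilon^2$. In the limit, they say that

$$\sum_jg_je^{\mathrm i(\delta_v-j\theta)}=e^{\mathrm i\delta_v}\,\overline{G(\theta)}$$

is real and nonnegative. As $G(\theta)\ne0$, this forces $\delta_v=\Phi(\theta)$. The same argument at $w$ gives $\delta_w=\Phi(\theta)+\pi$, because $\kappa(\theta)<0$. The balance at $u$, divided by $\varepsilon^3$, now reads

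$$\lambda/4=\sin(\delta_u-\delta_v)+\sin(\delta_u-\delta_w)=0,$$

a contradiction.

(b) The idea is to turn $v$ through the angle $\pi$ at the load where $w$ changes sides. Let $\Pi$ be the curve of pairs $(\theta,\beta)$ formed by the three segments

$$[0,\theta_0]\times\{0\},\qquad\{\theta_0\}\times[0,\pi],\qquad[\theta_0,\theta_1]\times\{\pi\}.$$

On $\Pi$ we have $\kappa(\theta)=|\kappa(\theta)|e^{\mathrm i\beta}$. For $(\theta,\beta)\in\Pi$ and $|\chi|\le1/20$, set $\lambda=\sin\theta$ and prescribe the angle of the converted line:

$$\delta_v-\delta_1=\Phi(\theta)+\beta+\chi-\theta. \tag{6}$$

Put $\xi_i=\delta_i-\Phi(\theta)-\beta$ for $i\in\{u,v,w\}$. The free coordinates are $\psi_1,\dots,\psi_n,\xi_u,\xi_w$. We restrict them to the box

$$\mathcal B:\qquad|\psi_j-\theta|\le\frac{2\Gamma\varepsilon^2}{\cos\theta_1},\qquad|\xi_u|\le\frac12,\qquad|\xi_w|\le\frac35 .$$

On $\mathcal B$ we have $\delta_j=j\theta+O(\varepsilon^2)$ and $\xi_v=\chi+O(\varepsilon^2)$. In particular $|\xi_v|\le1/10$.

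*Existence.* The condition $F(\delta)-\lambda p\in\mathbb Rq_k$ holds exactly when the $n$ expressions (5) and the imbalances at $u$ and $w$ all vanish. Divided by $\varepsilon^3$ and $\varepsilon^2$ respectively, these two imbalances are

$$\sin(\xi_u-\xi_v)+\sin(\xi_u-\xi_w)-\lambda/4, \tag{7}$$

$$|\kappa|\rho\sin\xi_w+\varepsilon\sin(\xi_w-\xi_u)+O(\varepsilon^2). \tag{8}$$

For small $\varepsilon$, expression (5) is positive on the upper $\psi_j$-face of $\mathcal B$ and negative on the lower one. On $\xi_u=1/2$, expression (7) is at least $\sin0.4-\sin0.1-1/4>0$. On $\xi_w=3/5$, expression (8) is at least $\varepsilon\sin0.1-O(\varepsilon^2)>0$. In the same way, (7) and (8) are negative on the opposite faces.

By the Poincaré–Miranda theorem (Kulpa, 1997), a continuous map on a box has a zero if each component has opposite signs on its own pair of opposite faces. So $\mathcal B$ contains a state with $F(\delta)=\lambda p+sq_k$ for some $s$.

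*Convexity.* Take any state in $\mathcal B$ and any $y$ with $y_v=y_1$. After subtracting a constant, $y_v=y_1=0$. Put $Y=\max_{0\le j\le n}|y_j|$. For some constants $c_1,c_2>0$, the contributions to $H[y]$ are bounded below as follows.

- The path contributes at least $c_1Y^2$, since $\cos\psi_j\ge\frac12\cos\theta_1$.
- The lines $(v,j)$ contribute at least $-O(\varepsilon^2)Y^2$.
- By (4), the lines $(w,j)$ contribute at least $\varepsilon^2\big(|\kappa|\rho\cos\xi_w-O(\varepsilon^2)\big)y_w^2-O(\varepsilon^2)(|y_w|Y+Y^2)$.
- The two lines at $u$ have angles at most $1.1$ in absolute value. They contribute at least $c_2\varepsilon^3(y_u^2+y_w^2)$.

Use $\cos\xi_w>0$ and $2\varepsilon^2|y_w|Y\le\varepsilon^{1/2}Y^2+\varepsilon^{7/2}y_w^2$. For small $\varepsilon$, this gives

$$H[y]\ge\tfrac12c_1Y^2+\tfrac12c_2\varepsilon^3(y_u^2+y_w^2). \tag{9}$$

The zeros found above are the critical points of $-\sum_la_l\cos\psi_l-\lambda p^\top\delta$ under the constraint (6). By (9), this function is strictly convex on $\mathcal B$, so the zero is unique. By compactness, the zero and its bias $s$ depend continuously on $(\theta,\beta,\chi)$.

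We now have a compact family of reference states. By (9) and Lemma 1, a single $K^*$ makes all of them exponentially stable.

*Zero bias.* The balance at $v$ gives

$$s=\varepsilon^2\big(\rho\sin(\beta+\chi)+O(\varepsilon)\big).$$

For $\beta\in\{0,\pi\}$, this has opposite signs at $\chi=\pm1/20$. So for every $\theta\in[0,\theta_1]$, some member of the family has $s=0$. This proves (b).

(c) By uniqueness, the member with parameters $(0,0,0)$ is $\delta=0$. Join these parameters to those of the target by a path in $\Pi\times[-1/20,1/20]$ along which $\theta$ does not decrease.

Along this path, the closed-loop Jacobians are Hurwitz and vary continuously, and the second derivatives of the vector field are bounded. Hence there is $r_0>0$ such that each equilibrium on the path attracts the ball of radius $r_0$ around it.

Choose finitely many equilibria along the path, with consecutive ones closer than $r_0/2$. Hold each set point until the state is within $r_0/2$ of its equilibrium, and then switch to the next. The last set point has $s=0$, so $P^{ST}$ eventually decays exponentially. ∎

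**Theorem 3.** *Under Assumption 1, for every $N\ge7$,*

$$\frac1{\sin\frac{\pi}{N-4}}\;\le\;\sup\frac{\Lambda_1}{\Lambda_0}\;\le\;\sup\frac{\Lambda_{ST}}{\Lambda_0}\;\le\;\frac1{\sin\frac\pi N},$$

*where the suprema are over all grids with $N$ buses. The two outer terms differ by less than $4/\pi$.*

*Proof.* Theorem 2 with $n=N-4$ gives $\Lambda_0\le\sin(\pi/n)+\eta$ and $\Lambda_1\ge1-\eta$. Let $\eta\to0$. The upper bound is Theorem 1. The last statement holds because $1/\sin t-1/t$ is strictly increasing on $(0,\pi/2]$. ∎

**Remark 1.** The supremum of the loads that have any operating point lies between $\Lambda_1$ and $\Lambda_{\rm cut}$. Theorems 1 and 2 therefore also apply to weighted Kuramoto networks. The coupling needed for stable phase locking can be $N/\pi+O(1)$ times the coupling needed for a locked state to exist, and no more.

## 4. Application to Restricted Transmission Systems

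The grids of Section 3 run some weak lines at large angles, and their capacities lie on three different scales. We show that neither feature is needed for a large gain.

### 4.1 Unconverted Lines Below Ninety Degrees

The analysis of Chen et al. (2024) treats each unconverted line as a restoring static controller. Near the operating point, this amounts to $\cos\overline\psi_l>0$. Almost the full gain is available within that class.

**Theorem 4.** *Let $n=4m$ with $m\ge2$, and let $0<\eta<1$. Under Assumption 1, there are a grid with $n+6$ buses and a line $k$ such that:*

*(a) no operating point at a load $\lambda\ge\sin(\pi/n)+\eta$ has $H\succeq0$;*

*(b) at some load $\lambda\ge1-\eta$, there is an operating point with $\cos\psi_l>0$ for all $l\ne k$. It is exponentially stable after converting $k$ with any $\tau>0$ and $K_2>K_1>0$.*

*Proof.* Choose $\pi/n<\theta_0<\pi/7$ with $\sin\theta_0<\sin(\pi/n)+\eta$. Apply Lemma 2 with $m$ and $4\theta_0$ in place of $n$ and $\theta_0$. Build the grid as before on the path $0,\dots,n$, but attach the lines with weights $g_j,h_j$ to bus $4j$.

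Add two buses $v',u'$. Add a line $k=(v',2)$ of capacity $\varepsilon^2$, and lines $(u',v')$ and $(u',0)$ of capacity $\varepsilon^3$. Inject $\varepsilon^3$ at $u'$ and withdraw it at bus $0$.

(a) The limit argument of Theorem 2(a) again gives $\delta_j=j\theta$ with $\theta\in(\theta_0,\pi/2]$. If $\theta<\pi/2-\theta_0$, then $\kappa(4\theta)<0$, and the balance at $u$ fails as before.

Otherwise $\tan\theta>\cot(\pi/7)>2$. The balance at $v'$ and $H_{v'v'}\ge0$ give $\delta_{v'}=2\theta$. The balance at $u'$ then requires

$$\sin\theta=\sin\delta_{u'}+\sin(\delta_{u'}-2\theta)\le2\cos\theta,$$

which is impossible.

(b) Let $\lambda=\sin\theta$ with $\theta<\pi/2$ close to $\pi/2$, so that $\kappa(4\theta)>0$. Take the balances over the sets $\{j,\dots,n\}$, those at $v,w,v'$ divided by $\varepsilon^2$, and those at $u,u'$ divided by $\varepsilon^3$. These equations are smooth in $\varepsilon$. At $\varepsilon=0$ they have the solution

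$$\psi_j=\theta,\quad\delta_v=\delta_w=\Phi(4\theta),\quad\delta_{v'}=2\theta-\pi,\quad\delta_u=\delta_v+\arcsin\tfrac\lambda8,\quad\delta_{u'}=\theta-\tfrac\pi3 .$$

In this order of the unknowns, the Jacobian is triangular with nonzero diagonal. So the solution persists for small $\varepsilon$.

As $\theta\uparrow\pi/2$, the displayed angles of the lines $(v,4j)$ and $(w,4j)$ tend to $0$ modulo $2\pi$. Those at $u$ tend to $\arcsin(1/8)$, and those at $u'$ tend to $\pi/6$. The path angles equal $\theta<\pi/2$.

Fix $\theta$ close to $\pi/2$, and then take $\varepsilon$ small. Every line except $k$ has $\cos\psi_l>0$. For each $K>0$, the matrix $H_K$ is thus a connected Laplacian with positive weights, and Lemma 1 applies. ∎

### 4.2 Identical Lines

**Theorem 5.** *Under Assumption 1, for every $A>1$ there are a grid with all capacities equal to $1$ and a load $\lambda^*>0$ with the following properties. No operating point at a load $\lambda\ge\lambda^*/A$ has $H\succeq0$. Converting one line, with $K$ large enough, makes an operating point at load $\lambda^*$ exponentially stable.*

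*Proof.* First, take the grid of Theorem 2 with $\lambda^*=1-\eta$ and $\sin(\pi/n)+\eta\le\lambda^*/A$. Its operating point at $\lambda^*$ has $\beta=\pi$, so

$$H_{vv}=\varepsilon^2\big(-\rho\cos\chi+O(\varepsilon)\big)<0.$$

By (9), $H$ is positive definite on a hyperplane of $\mathbf 1^\perp$. Hence $H$ is nonsingular on $\mathbf 1^\perp$.

Under small changes of the capacities, this operating point persists, and so does the positivity of $H_K$. Property (a) of Theorem 2 persists by compactness. We may therefore take the capacities to be rational and, after scaling them together with $p$, integers. Call this the base grid.

Replace bus $i$ by a clique $C_i$ of $m$ buses, each with injection $p_i/m$. Replace line $l=(i,j)$ by $a_l$ lines between $C_i$ and $C_j$. Give all of these external lines distinct endpoints, called terminals. Every line has capacity $1$, and the number of terminals stays fixed as $m\to\infty$.

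Second, suppose that for arbitrarily large $m$ there is an operating point with $H\succeq0$ at a load at least $\lambda^*/A$. The loads are bounded, by the cuts between cliques. Fix a clique $C$ and put $Z=\sum_{b\in C}e^{\mathrm i\delta_b}$. Following Ling et al. (2019), test $H$ on the vectors $(\cos\delta_b)$ and $(\sin\delta_b)$ supported on $C$, and add the results:

$$0\le\sum_{b,b'\in C}\big(\cos(\delta_b-\delta_{b'})-\cos^2(\delta_b-\delta_{b'})\big)+O(1)\le|Z|^2-\tfrac12m^2+O(1).$$

So $|Z|\ge m/2$ for large $m$. The balance at $b$ gives $\operatorname{Im}(e^{\mathrm i\delta_b}\overline Z)=O(1)$, and $H_{bb}\ge0$ gives $\operatorname{Re}(e^{\mathrm i\delta_b}\overline Z)\ge0$. Hence $\delta_b=\arg Z+O(1/m)$ throughout $C$.

Now sum the balances over each clique, and test $H$ on vectors that are constant on cliques. A subsequential limit is an operating point of the base grid with $H\succeq0$ at a load at least $\lambda^*/A$. This is a contradiction.

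Third, we lift the operating point at $\lambda^*$. Give the nonterminal buses of $C_i$ a common angle $\Delta_i$, and give a terminal $b\in C_i$ the angle $\Delta_i+\zeta_b/m$. By symmetry, it suffices to satisfy the balance of each terminal and the total balance of each clique.

These are a fixed number of equations, and they extend smoothly to $1/m=0$. There they read

$$F(\Delta)=\lambda^*p,\qquad\zeta_b=-\sin(\Delta_i-\Delta_j),$$

where the external line at $b$ leads to $C_j$. Their Jacobian is block triangular and invertible modulo rotation. So the base solution lifts for large $m$.

Finally, convert one copy of $k$ with the gain $K+(1-a_k)\cos\overline\psi_k$, which is positive when $K$ is large. On vectors that are constant on cliques, the new stiffness form then tends to the base form $H_K$.

Split any vector into its clique means $\overline y\in\mathbb R^N$, normalized by $\overline y\perp\mathbf 1$, and a remainder $y'$. The clique lines contribute at least $\frac m2\|y'\|^2$. The external lines contribute at least $c_3\|\overline y\|^2-O(\|\overline y\|\|y'\|+\|y'\|^2)$, with $c_3>0$ independent of $m$. The sum is positive definite for large $m$, and Lemma 1 applies. ∎

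## 5. Conclusion

In the lossless, constant-voltage swing model with constant injections, the largest factor by which bounded storage can raise the loadability of an $N$-bus grid is $N/\pi+O(1)$. One line converted with the NI controller of Chen et al. (2024) comes within $4/\pi$ of the largest factor available to any such storage policy. The upper bound also shows that radial grids gain nothing, and that a large gain requires a long cycle.

The examples are extremal constructions with local stability, and they do not predict the gain on a typical grid. For identical lines we proved that the gain is unbounded but did not determine its growth rate. That rate, and the largest gain with a single source and a single sink, are natural next questions.
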